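\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{AS}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\sgn}{sgn}

\title{Graphon and graph neural network stability\\ from Parseval's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruiz, Wang and Ribeiro showed that graph neural networks (GNNs) on graphs drawn from a graphon are stable to perturbations of that graphon, with a bound that improves as the graphs grow. We give a short, elementary proof of their theorem, covering graphons, deterministic graphs and stochastic graphs. The difference of two filters is written as a matrix with columns indexed by the eigenfunctions of one graphon and rows by those of the other, and its entries are compared with those of the perturbation. This replaces the Davis--Kahan theorem and the GNN transferability theorem used in the original proof, and the only probabilistic input is the scalar Hoeffding inequality. The factor $\pi n_c$ in the bounds improves to $\sqrt{8n_c}$, and the assumption on the graphon degrees is removed.
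\end{abstract}

\noindent\textbf{Index Terms:} graph neural networks, graphons, stability, spectral filters

\section{Introduction}

A graph neural network (GNN) is built from filters that are functions of a graph matrix, so errors in the graph propagate to its output. For large dense graphs it is natural to place the error in the model that generates the graph, a kernel $\bW$ called a graphon. Ruiz, Wang and Ribeiro \cite{rwr} bounded the effect of such an error in three stages: for graphon neural networks (WNNs), for GNNs on deterministic graphs, and for GNNs on stochastic graphs. The last stage is the main theorem. It states that if two $n$-node graphs are sampled from Lipschitz graphons at distance at most $\varepsilon$, then with probability at least $1-\xi$ the outputs of a GNN of depth $L$ and width $F$ satisfy
\begin{equation}\label{eq:target}
\|\by_n'-\by_n\|\le LF^{L-1}\Big(A_2+\frac{\pi\check n_c}{\check\delta_c}\Big)
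\Big(\varepsilon+\frac{B+4\sqrt{\log(2n/\xi)}}{\sqrt n}\Big)\|\bx_n\|.
\end{equation}
Here $A_2$ is the Lipschitz constant of the filters, $\check n_c$ counts the eigenvalues in their passing band, $\check\delta_c$ is an eigengap, and $B$ measures the variability of the graphons.

The proof in \cite{rwr} splits each filter into pieces and follows every eigenfunction in the band through the perturbation, using the $\pi/2$ form of the Davis--Kahan theorem \cite{seelmann}. This analysis is needed three times: for graphons, inside the approximation theorem imported from \cite{rcr20}, and for matrices. The proof also needs the matrix concentration theorem of \cite{chung} and a degree estimate to verify its hypothesis.

We show that all of these ingredients can be dropped. Between the eigenbases of two operators $T$ and $T'$, the entries of a filter difference are explicit multiples of the entries of $T'-T$. Once the two filters are given the same gains, only $n_c$ rows and $n_c$ columns survive. By Parseval's identity, each row and column of $T'-T$ has length at most $\|T'-T\|_\op$. This proves WNN stability in operator norm (Theorem~\ref{thm:wnn}). Since a GNN is a WNN on a step graphon, the results for deterministic and stochastic graphs (Theorems~\ref{thm:det} and~\ref{thm:stoch}) then require only distances between kernels. Each of our three theorems implies the theorem with the same number in \cite{rwr}. The facts used without proof are the spectral theorem, the min--max formula and Hoeffding's inequality.

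The closest earlier argument is the classical proof that Lipschitz functions of self-adjoint operators are Lipschitz in Hilbert--Schmidt norm, a fact due to Birman and Solomyak; see Kittaneh \cite{kittaneh}. Koke \cite[Sec.~4]{koke} applies it to GNNs on finite graphs, and Levie et al.\ \cite{levie} use a version for a single eigenvector. Part (a) of Theorem~\ref{thm:wnn} is that known argument, stated for graphons. It cannot give \eqref{eq:target}, because stochastic graphs generally do not approach their graphon in Hilbert--Schmidt norm \cite{velasco}. In operator norm, Maskey et al.\ \cite{maskey} obtain linear bounds for filters with a Lipschitz derivative, while the later treatment of Lipschitz filters in \cite{rcr23} again uses Davis--Kahan. Our contribution is to make the elementary argument deliver \eqref{eq:target} in full. The identity behind it also underlies the work of Davis and Kahan \cite{dk}, and bounding a few columns by the operator norm is a device found in \cite{yws}. From \cite{rwr} we keep the matching of filter gains, the recursion over layers and the chain of intermediate graphons. The net argument in Appendix~\ref{app:net} is standard \cite{vershynin}.

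\section{Preliminary Definitions}

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm of a signal, and $\|\cdot\|_\op\le\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms.

\subsection{Graph neural networks}

An undirected graph on $n$ nodes is represented by a symmetric adjacency matrix $\bS\in[0,1]^{n\times n}$. A filter is a function $h:[-1,1]\to\mathbb{R}$, and it acts on a signal $\bx\in\mathbb{R}^n$ as $h(\bS/n)\bx$. This is the normalization $h(\lambda/n)$ of \cite{rwr}. Filters may be polynomials but need not be, which matters because a polynomial that is constant near zero is constant everywhere.

Given filters $\cH=\{h_\ell^{fg}\}$ and a pointwise activation $\sigma$, the GNN $\Phi(\cH;\bS;\bx)$ computes
\begin{equation}\label{eq:gnn}
\bx_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}h_\ell^{fg}(\bS/n)\,\bx_{\ell-1}^g\Big),
\qquad 1\le f\le F_\ell,\quad 1\le\ell\le L.
\end{equation}
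Throughout, $F_0=F_L=1$ and the other widths equal $F$. The input is $\bx_0^1=\bx$ and the output is $\bx_L^1$.

\subsection{Graphon signal processing}

A graphon is a symmetric measurable function $\bW:[0,1]^2\to[0,1]$. It acts on $L^2([0,1])$ through the compact self-adjoint operator $(T_\bW X)(v)=\int_0^1\bW(u,v)X(u)\,du$. Norms of kernels are those of their operators, so $\|\bW\|_\HS$ is the $L^2$ norm of $\bW$. We list the eigenvalues with multiplicity as
\begin{equation}\label{eq:order}
1\ge\lambda_1\ge\lambda_2\ge\dots\ge\lambda_0=0\ge\dots\ge\lambda_{-2}\ge\lambda_{-1}\ge-1,
\end{equation}
padding the positive or the negative list with zeros if it is finite. Fix orthonormal eigenfunctions for the nonzero eigenvalues, and let $P_i$ project onto the one with index $i$. Set $P_i=0$ at padded indices, and let $P_0$ project onto the null space. Then $\sum_{i\in\mathbb{Z}}P_i=I$, each $P_i$ with $i\ne0$ has rank at most one, and a filter acts as $h(T_\bW)=\sum_{i}h(\lambda_i)P_i$.

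Let $u_i=(i-1)/n$ and $I_i=[u_i,u_i+1/n)$. The \emph{deterministic graph} obtained from $\bW$ has $[\bar\bS_n]_{ij}=\bW(u_i,u_j)$. The \emph{stochastic graph} has a symmetric matrix $\bS_n$ whose entries with $i\le j$ are independent Bernoulli variables with means $[\bar\bS_n]_{ij}$. Conversely, a matrix $\bS$ \emph{induces} the graphon equal to $[\bS]_{ij}$ on $I_i\times I_j$, and a vector $\bx$ induces the step signal equal to $[\bx]_i$ on $I_i$. The graphons induced by $\bar\bS_n$ and $\bS_n$ are denoted $\bar\bW_n$ and $\bW_n$.

\section{Graphon Neural Networks}\label{sec:wnn}

The WNN $\Phi(\cH;\bW;X)$ is the recursion \eqref{eq:gnn} with $T_\bW$ in place of $\bS/n$ and with input $X\in L^2([0,1])$.

The operator of the graphon induced by $\bS$ acts as $\bS/n$ on step signals and vanishes on their orthogonal complement. Pointwise activations also preserve step signals. Hence the WNN on the induced graphon and induced input returns exactly the step signal induced by the GNN output. Passing from vectors to step signals divides all norms by $\sqrt n$, so the bounds of this section apply unchanged to GNNs.

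\subsection{Stability of WNNs}

The spectral constants and the two assumptions below are those of \cite{rwr}, except that we allow $|h|=1$.

\begin{definition}\label{def:const}
Let $c\in(0,1]$. For graphons $\bW^{(p)}$ and $\bW^{(q)}$ with eigenvalues $\lambda_i$ and $\lambda_i'$ respectively, put $\cC^{(q)}=\{i:|\lambda_i'|\ge c\}$, $n_c^{(q)}=|\cC^{(q)}|$ and
\[
\delta_c^{(pq)}=\min_{i\in\cC^{(q)}}\big\{|\lambda_i-\lambda'_{i+\sgn i}|,\ |\lambda_i'-\lambda_{i+\sgn i}|,\ |\lambda_1-\lambda'_{-1}|,\ |\lambda_1'-\lambda_{-1}|\big\}.
\]
\end{definition}

An empty minimum is $+\infty$. A bound with a zero gap in the denominator is vacuous, so we assume that the gaps are positive whenever they appear. The value $c=0$ is likewise vacuous, since it makes $n_c^{(q)}$ infinite.

\begin{assumption}\label{as:filter}
Every $h\in\cH$ is $A_2$-Lipschitz and satisfies $|h|\le1$.
\end{assumption}

\begin{assumption}\label{as:sigma}
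The activation $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.
\end{assumption}

\begin{theorem}[WNN stability]\label{thm:wnn}
Let $\bW^{(p)},\bW^{(q)}$ be any graphons, and let $Y^{(r)}=\Phi(\cH;\bW^{(r)};X)$ for $r=p,q$. Assume AS\ref{as:filter}--AS\ref{as:sigma}.
\begin{enumerate}
\item[(a)] We have $\|Y^{(q)}-Y^{(p)}\|\le LF^{L-1}A_2\,\|\bW^{(q)}-\bW^{(p)}\|_\HS\,\|X\|$.
\item[(b)] If every filter is constant on $(-c,c)$, then
\[
\|Y^{(q)}-Y^{(p)}\|\le LF^{L-1}\bigg(A_2+\frac{\sqrt{8n_c^{(q)}}}{\delta_c^{(pq)}}\bigg)\|\bW^{(q)}-\bW^{(p)}\|_\op\,\|X\|.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:wnn}. Since $\sqrt{8m}\le\pi m$ for every integer $m\ge0$, part (b) implies \cite[Theorem~1]{rwr} whether the perturbation is measured in operator norm or in $L^2$. The appendix of \cite{rwr} uses the $L^2$ norm, and for that norm part (a) shows that the eigengap term is unnecessary. Only part (b) is needed for \eqref{eq:target}.

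\section{Graph Neural Network Stability}

Fix graphons $\bW$ and $\bW'=\bW+\bA$, and mark with a prime every object obtained from $\bW'$. Following \cite{rwr}, label
\[
(\bW^{(1)},\dots,\bW^{(6)})=(\bW,\ \bW',\ \bar\bW_n,\ \bar\bW_n',\ \bW_n,\ \bW_n')
\]
and set
\begin{align*}
\hat n_c&=\max\{n_c^{(2)},n_c^{(3)},n_c^{(4)}\}, &
\hat\delta_c&=\min\{\delta_c^{(12)},\delta_c^{(13)},\delta_c^{(24)}\},\\
\check n_c&=\max\{\hat n_c,n_c^{(5)},n_c^{(6)}\}, &
\check\delta_c&=\min\{\hat\delta_c,\delta_c^{(35)},\delta_c^{(46)}\}.
\end{align*}
Let $\bx_n\in\mathbb{R}^n$ be arbitrary. All six WNNs will receive the same input, the step signal induced by $\bx_n$, so no error arises from sampling a signal.

\begin{assumption}\label{as:graphon}
For all $u,v,s,t$, we have $|\bW(u,v)-\bW(s,t)|\le A_1(|u-s|+|v-t|)$.
\end{assumption}

\begin{assumption}\label{as:pert}
The kernel $\bA$ satisfies the same condition with constant $A_3$.
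\end{assumption}

\begin{theorem}[Deterministic graphs]\label{thm:det}
Assume AS\ref{as:filter}--AS\ref{as:pert}, let every filter be constant on $(-c,c)$, and let $\|\bA\|_\op\le\varepsilon$. Put $B=\sqrt{A_1}+\sqrt{A_1+A_3}$. Then $\bar\by_n=\Phi(\cH;\bar\bS_n;\bx_n)$ and $\bar\by_n'=\Phi(\cH;\bar\bS_n';\bx_n)$ satisfy
\[
\|\bar\by_n'-\bar\by_n\|\le LF^{L-1}\Big(A_2+\frac{\sqrt{8\hat n_c}}{\hat\delta_c}\Big)\Big(\varepsilon+\frac{B}{\sqrt n}\Big)\|\bx_n\|.
\]
\end{theorem}

\begin{proof}
On $I_i\times I_j$, the function $|\bW-\bar\bW_n|$ is at most $A_1((u-u_i)+(v-u_j))$, whose average over the cell is $A_1/n$. It is also at most $1$. Therefore
\[
\|\bW-\bar\bW_n\|_\op^2\le\iint|\bW-\bar\bW_n|^2\le\iint|\bW-\bar\bW_n|\le\frac{A_1}{n}.
\]
The same holds for $\bW'$ with $A_1+A_3$ in place of $A_1$. Apply Theorem~\ref{thm:wnn}(b) to $(p,q)=(1,3),(1,2),(2,4)$ and add the three bounds.
\end{proof}

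\begin{theorem}[Stochastic graphs]\label{thm:stoch}
Under the hypotheses of Theorem~\ref{thm:det}, let $\by_n=\Phi(\cH;\bS_n;\bx_n)$ and $\by_n'=\Phi(\cH;\bS_n';\bx_n)$. For every $n\ge1$ and $\xi\in(0,1)$, with probability at least $1-\xi$,
\[
\|\by_n'-\by_n\|\le LF^{L-1}\Big(A_2+\frac{\sqrt{8\check n_c}}{\check\delta_c}\Big)
\Big(\varepsilon+\frac{B+4\sqrt{\log(2n/\xi)}}{\sqrt n}\Big)\|\bx_n\|.
\]
In particular, \eqref{eq:target} holds.
\end{theorem}

The proof uses one estimate on the edge noise, established in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
With probability at least $1-\xi/2$, we have $\|\bS_n-\bar\bS_n\|_\op\le2\sqrt{n\log(2n/\xi)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
By Section~\ref{sec:wnn}, $\|\bW_n-\bar\bW_n\|_\op=\|\bS_n-\bar\bS_n\|_\op/n$. Lemma~\ref{lem:net} and a union bound show that, with probability at least $1-\xi$, both this norm and its primed counterpart are at most $2\sqrt{\log(2n/\xi)/n}$. On that event, apply Theorem~\ref{thm:wnn}(b) to $(p,q)=(3,5),(4,6)$ and add the two bounds to that of Theorem~\ref{thm:det}.
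\end{proof}

The event in this proof depends only on the two graphs, which may be coupled in any way. The bound thus holds simultaneously for all inputs and all admissible networks. Assumption~5 of \cite{rwr}, which relates $n$ and $\xi$ to the maximum degrees of the graphons, was not used.

\section{Conclusions}

The three stability theorems of \cite{rwr} follow from a single entrywise comparison between a filter difference and the perturbation that causes it. No distance between eigenfunctions has to be estimated, and graphs need no perturbation theory separate from that of graphons. The shorter proof also gives bounds that grow only with the square root of the number of eigenvalues in the band, and that hold for every graph size.

\appendix

\section{Proof of Theorem \ref{thm:wnn}}\label{app:wnn}

Let $T=\sum_i\lambda_iP_i$ and $T'=\sum_j\lambda_j'P_j'$ be the operators of $\bW^{(p)}$ and $\bW^{(q)}$, and let $E=T'-T$. For any bounded operator $M$, Parseval's identity gives $\|M\|_\HS^2=\sum_{i,j}\|P_j'MP_i\|_\HS^2$. For bounded sequences $(a_i)$ and $(b_j)$,
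\begin{equation}\label{eq:entry}
P_j'\Big(\sum_kb_kP_k'-\sum_ka_kP_k\Big)P_i=(b_j-a_i)P_j'P_i,
\qquad\text{and in particular}\quad P_j'EP_i=(\lambda_j'-\lambda_i)P_j'P_i.
\end{equation}
We first bound $\|h(T')-h(T)\|_\op$ for one filter $h$, and then pass to the network.

\paragraph{One filter, part (a).}
By \eqref{eq:entry} and AS\ref{as:filter}, each entry of $h(T')-h(T)$ has norm at most $A_2$ times that of the corresponding entry of $E$. Summing squares gives
\begin{equation}\label{eq:filter-a}
\|h(T')-h(T)\|_\op\le\|h(T')-h(T)\|_\HS\le A_2\|E\|_\HS.
\end{equation}

\paragraph{One filter, part (b).}
Write $\eta=\|E\|_\op$, $\cC=\cC^{(q)}$ and $\delta=\delta_c^{(pq)}$. We claim that
\begin{equation}\label{eq:filter-b}
\|h(T')-h(T)\|_\op\le\big(A_2+\sqrt{8|\cC|}/\delta\big)\eta.
\end{equation}
If $\eta\ge\delta$, then $\cC$ is nonempty and the right side exceeds the trivial bound $2$. So let $\eta<\delta$.

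For $k\ge1$, the min--max formula reads $\lambda_k=\sup_{\dim V=k}\min_{v\in V,\|v\|=1}\langle Tv,v\rangle$. Applied to $\pm T$ and $\pm T'$, it gives Weyl's inequality $|\lambda_i-\lambda_i'|\le\eta$ for all $i$. It follows that
\begin{equation}\label{eq:sep}
|\lambda_j'-\lambda_i|\ge\delta\qquad\text{whenever $i\ne j$ and one of $i,j$ lies in $\cC$.}
\end{equation}
Indeed, after changing the signs of both operators if necessary, one of $i,j$ is a positive element of $\cC$. Then the smallest positive index among $i,j$ is also in $\cC$. If that index is $i$, the ordering \eqref{eq:order} gives
\[
\lambda_i-\lambda_j'\ \ge\ \lambda_i-\lambda_{i+1}'\ \ge\ \lambda_i-\lambda_i'\ >\ -\delta.
\]
The second expression has absolute value at least $\delta$ by Definition~\ref{def:const}, so it is at least $\delta$. If that index is $j$, argue in the same way with $\lambda_j'-\lambda_i\ge\lambda_j'-\lambda_{j+1}$.

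Now put $a_i=h(\lambda_i')$ and $D=\sum_ja_jP_j'-\sum_ia_iP_i$, so that
\[
h(T')-h(T)=D+\sum_i\big(h(\lambda_i')-h(\lambda_i)\big)P_i.
\]
The last sum has operator norm at most $A_2\eta$. Since $a_i=h(0)$ for $i\notin\cC$, the difference $a_j-a_i$ vanishes except at the pairs in \eqref{eq:sep}, where $|a_j-a_i|\le2\le(2/\delta)|\lambda_j'-\lambda_i|$. Hence \eqref{eq:entry} and Parseval's identity give
\[
\|D\|_\HS^2\le\frac4{\delta^2}\sum_{i\in\cC\text{ or }j\in\cC}\|P_j'EP_i\|_\HS^2
\le\frac4{\delta^2}\sum_{k\in\cC}\big(\|EP_k\|_\HS^2+\|P_k'E\|_\HS^2\big)
\le\frac{8|\cC|\,\eta^2}{\delta^2},
\]
because $P_k$ and $P_k'$ have rank at most one for $k\in\cC$. This proves \eqref{eq:filter-b}.

\paragraph{The network.}
Let $\rho=\max_{h\in\cH}\|h(T')-h(T)\|_\op$. Denote the features on $T$ and $T'$ by $X_\ell^f$ and $\tilde X_\ell^f$, and set $m_\ell=\max_f\|X_\ell^f\|$ and $d_\ell=\max_f\|\tilde X_\ell^f-X_\ell^f\|$. Every filter has operator norm at most $1$, and
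\[
h(T')\tilde U-h(T)U=h(T')(\tilde U-U)+\big(h(T')-h(T)\big)U
\]
for all signals $U,\tilde U$. By AS\ref{as:sigma},
\[
m_\ell\le F_{\ell-1}m_{\ell-1},\qquad d_\ell\le F_{\ell-1}(d_{\ell-1}+\rho\,m_{\ell-1}).
\]
Starting from $m_0=\|X\|$ and $d_0=0$, induction gives $m_\ell\le F^{\ell-1}\|X\|$ and $d_\ell\le\ell F^{\ell-1}\rho\|X\|$ for $1\le\ell\le L$. Take $\ell=L$ and bound $\rho$ by \eqref{eq:filter-a} or \eqref{eq:filter-b}. \qed

\section{Proof of Lemma \ref{lem:net}}\label{app:net}

Let $\bZ=\bS_n-\bar\bS_n$ and $t=\sqrt{n\log(2n/\xi)}$. If $n\le5$, then $n\le4\log(2n)$, so $\|\bZ\|_\op\le n\le2t$ always holds. Let $n\ge6$.

Hoeffding's inequality \cite[Sec.~2.2]{vershynin} states that a sum of independent centered variables, ranging in intervals of lengths $r_k$, exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum_kr_k^2)$. For a unit vector $v$,
\[
v^{\mathsf T}\bZ v=\sum_iv_i^2Z_{ii}+\sum_{i<j}2v_iv_jZ_{ij}
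\]
is such a sum, with $\sum_kr_k^2=\sum_iv_i^4+4\sum_{i<j}v_i^2v_j^2\le2$. Thus $\Pr(|v^{\mathsf T}\bZ v|>t)\le2e^{-t^2}$.

Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere. The open balls of radius $1/8$ about its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^n$. Every unit vector $u$ is within $1/4$ of some $v\in\mathcal N$, and then $|u^{\mathsf T}\bZ u-v^{\mathsf T}\bZ v|\le\|\bZ\|_\op/2$. As $\bZ$ is symmetric, it follows that $\|\bZ\|_\op\le2\max_{v\in\mathcal N}|v^{\mathsf T}\bZ v|$. Therefore
\[
\Pr(\|\bZ\|_\op>2t)\le2\cdot9^ne^{-t^2}=2\Big(\frac{9\xi}{2n}\Big)^n\le2\Big(\frac34\Big)^6\xi<\frac\xi2,
\]
as required. \qed

\end{document}
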